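# Sharp limits on the benefit of uneven sampling for $\ell_p$ state-feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input of a discrete-time linear plant is updated at every step, while its full state is measured on a periodic schedule. Antunes and Hespanha proved that no schedule with integer average interval $h$ has a smaller optimal $\ell_2$ gain than evenly spaced sampling. We determine what remains of this result for the gain induced by the $\ell_p$ norm, taken over time and coordinates, in the worst case over plants of all orders. With linear controllers and any $p\neq2$, an uneven schedule of the same rate can lower the optimal gain by a factor whose supremum is exactly $h^{1-1/p}$. This factor tends to $\sqrt h$, and not to $1$, as $p\to2$. With arbitrary controllers the supremum is at most $5$ for $p\le2$, equals $h^{1/2-1/p}$ up to a factor $(p-1)^4$ for $2<p<\infty$, and equals $h$ for $p=\infty$. These results follow from a comparison of any two periodic schedules through a fractional covering number.

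## I. Introduction

A control loop that shares a network or a processor is often granted an average sampling rate and left to place its samples. Even spacing is the usual choice, and for the two standard quadratic criteria it cannot be improved. Antunes and Hespanha [1] show that it is optimal for both $h_2$ and $h_\infty$ state feedback whenever the average interval is an integer. Their $h_\infty$ result rests on a *longest-interval rule*: the optimal $\ell_2$ gain is a non-decreasing function of the longest sampling interval and depends on nothing else in the schedule [1, Thm. 3].

This rule has a plausible explanation, namely that a worst-case disturbance attacks the longest gap. That explanation would apply equally to the peak-to-peak gain, or to any induced norm. We ask how far the rule really extends. We keep the plants, schedules and information pattern of [1], and replace the $\ell_2$ gain by the $\ell_p$ gain.

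Given periodic schedules $\sigma'$ and $\sigma$, we study the supremum, over plants of all orders, of the optimal gain under $\sigma'$ divided by the optimal gain under $\sigma$. It is governed by the fractional number $\kappa$ of time shifts of $\sigma$ needed to fit each interval of $\sigma'$ inside an interval of some shift. For $p=2$ it matters only whether $\kappa$ is finite.

For linear controllers and $p\ne2$, we prove that the supremum is exactly $\kappa^{1-1/p}$ when $\kappa$ is finite. Consequently:

1. The largest advantage over even spacing, at the same integer average interval $h$, is $h^{1-1/p}$. Intervals of lengths $h-1$ and $h+1$ suffice to approach it.
2. Even spacing with interval $\lfloor h/2\rfloor+1$ loses at most a factor $2$ against any schedule with average interval $h$.
3. If also $p\ne1$, every periodic schedule is, up to shifts, the unique optimal schedule of its rate for some plant.

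For arbitrary controllers and finite $\kappa$, there are three regimes:

1. For $1\le p\le2$ the supremum is at most $5$, and it equals $1$ at $p=1$ and $p=2$.
2. For $2<p<\infty$ it lies between $\kappa^{1/2-1/p}$ and $(p-1)^4\kappa^{1/2-1/p}$.
3. For $p=\infty$ it equals $\kappa$.

The plants behind the lower bounds satisfy all the assumptions of [1].

The closest earlier results are those of [1] and of Mirkin [2], who proved that uniform sampling is $H_2$ and $H_\infty$ optimal in continuous time. Limits of event-triggered sampling for the $\ell_2$ gain are studied in [3]. Nearly even spacing is shown to be optimal for a scalar quadratic problem with delay in [4]. All these results concern quadratic criteria. Peak-to-peak optimal state feedback for a given multirate pattern is constructed in [5]. We know of no earlier worst-case comparison of schedules for $p\ne2$. Uneven sampling is known to help in intermittent Kalman filtering, where it breaks eigenvalue cycles [6]. The mechanism here is different, since the whole state is measured and our examples are nilpotent.

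Several of our tools are classical. Averaging a controller over time shifts is the standard way to compare time-varying and time-invariant control [7], [8]. We combine it with a splitting of the disturbance. Obtaining a deterministic strategy from a martingale inequality by a minimax argument is familiar in online learning [9], and the inequality we use is Burkholder's [10]. That nonlinear controllers can beat linear ones in peak-to-peak gain is shown in [11].

Section II sets up the problem. Sections III and IV treat linear and arbitrary controllers. Section V works through a four-state example, and Section VI concludes. Two lemmas are proved in the appendix.

## II. Problem formulation and problem statement

A *plant* is a system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=Cx_t+Du_t,\qquad x_0=0, \tag{1}
$$
of any finite dimensions. As in [1], $(A,B)$ is controllable, $(A,C)$ is observable, $C^\top D=0$ and $D^\top D>0$. In particular,
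$$
u_t=(D^\top D)^{-1}D^\top z_t. \tag{2}
$$
For $1\le p\le\infty$, $\|\cdot\|_p$ is the $p$-norm of all the scalar entries of a vector or signal. Throughout, $1/p+1/q=1$.

A *schedule* is a periodic sequence $\sigma\in\{0,1\}^{\mathbb Z}$ with $\sigma_0=1$. Its *rate* is the fraction of ones, and its *average interval* is the reciprocal of the rate. We write $\sigma^{[k]}$ for evenly spaced sampling with interval $k$.

A *policy* for $\sigma$ gives each $u_t$ as a function of $\{x_r:0\le r\le t,\ \sigma_r=1\}$. No regularity is required of these functions. The policy is *linear* if they are all linear, so linear policies may have memory and vary in time. A policy *has gain $\gamma$* if $\|z\|_p\le\gamma\|w\|_p$ for all $w\in\ell_p$.

Let $\gamma_p(\sigma)$ be the infimum of such $\gamma$ over all policies, and $\gamma_p^{\rm L}(\sigma)$ the infimum over linear ones. Both are finite, by deadbeat control of the predicted state. Both are positive, because $\|z_1\|_2\ge\|Cx_1\|_2$. Our goal is to find
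$$
\rho_p(\sigma',\sigma)=\sup_{\text{plants}}\frac{\gamma_p(\sigma')}{\gamma_p(\sigma)},\qquad
\rho^{\rm L}_p(\sigma',\sigma)=\sup_{\text{plants}}\frac{\gamma^{\rm L}_p(\sigma')}{\gamma^{\rm L}_p(\sigma)} .
$$
Both are at least $1$, since the plant $x_{t+1}=u_t+w_t$, $z_t=(x_t,u_t)$ has optimal gain $1$ under every schedule.

A *window* is a pair of integers $(a,b)$ with $a<b$. It is *blind* for $\sigma$ if $\sigma_t=0$ whenever $a<t<b$. In that case no input before time $b$ can depend on a disturbance at time $a$ or later.

Let $0=s_0<s_1<\cdots$ be the sampling times of $\sigma'$, and let $I_\ell=\{s_{\ell-1},\dots,s_\ell-1\}$. Let $L=s_n$ be a common period of $\sigma$ and $\sigma'$. For $j\in\{0,\dots,L-1\}$, the intervals *covered* by shift $j$ are those with index in
$$
\mathcal C_j=\{\ell\ge1:\ (s_{\ell-1}+j,\ s_\ell+j)\text{ is blind for }\sigma\}.
$$
Define
$$
\kappa(\sigma',\sigma)=\min\Big\{\sum_j\alpha_j:\ \alpha\ge0,\ \ c_\ell:=\sum_{j:\,\ell\in\mathcal C_j}\alpha_j\ge1\ \text{ for all }\ell\Big\}, \tag{3}
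$$
with $\kappa=\infty$ if the constraints cannot be met. Thus $\kappa\ge1$, and $\kappa$ is finite exactly when the longest interval of $\sigma'$ is no longer than that of $\sigma$.

The constraints repeat with period $n$, so (3) is a finite linear program. When $\kappa<\infty$, duality gives
$$
\kappa(\sigma',\sigma)=\max\Big\{\sum_{\ell=1}^n y_\ell:\ y\ge0,\ \sum_{\ell\in\mathcal C_j,\ \ell\le n}y_\ell\le1\ \text{ for all }j\Big\}. \tag{4}
$$

Two observations are used repeatedly. First, from its samples and past inputs, a controller using $\sigma'$ can compute at time $s_\ell$ the vector
$$
d_\ell=\sum_{t\in I_\ell}A^{s_\ell-1-t}w_t .
$$
Hence any *rule* giving $u_t$, $t\in I_\ell$, as a function of $d_{<\ell}=(d_1,\dots,d_{\ell-1})$ is a policy for $\sigma'$. A linear rule gives a linear policy.

Second, let $\mu$ be a policy for $\sigma$ with gain $\gamma$. By (2), it keeps $u$ and $x$ at zero until a disturbance arrives. Running it for $j$ undisturbed steps and then resetting the clock gives a *shifted policy* $\mu^j$. This policy has gain $\gamma$ and samples at the times $t$ with $\sigma_{t+j}=1$.

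## III. Main results for linear policies

We first reduce the construction of plants to a finite game. Let $\Phi$ be a linear map from $(\mathbb R^\nu)^n$ to some $\mathbb R^r$, and let $\mathcal B\subseteq\{1,\dots,n\}$. The disturbance picks $v=(v^1,\dots,v^n)$ with $v^\ell=0$ for $\ell\notin\mathcal B$. The controller forms
$$
e^\ell=v^\ell+\varphi_\ell(v),\qquad \ell=1,\dots,n.
$$
For $\ell\in\mathcal B$, the function $\varphi_\ell$ may depend only on $v^1,\dots,v^{\ell-1}$. The other $\varphi_\ell$ may depend on all of $v$.

Let $g(\mathcal B)$ be the infimum of the $\gamma\ge0$ for which some choice of the $\varphi_\ell$ gives $\|\Phi e\|_p\le\gamma\|v\|_p$ for all such $v$. Define $g^{\rm L}(\mathcal B)$ in the same way with linear $\varphi_\ell$, and $\bar g(\mathcal B)$ with all $\varphi_\ell=0$.

Fix windows $(a_\ell,b_\ell)$, $\ell=1,\dots,n$, with $0\le a_1<\dots<a_n$, and put
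$$
\mathcal B_t(\sigma)=\{\ell:\ (t+a_\ell,\ t+b_\ell)\text{ is blind for }\sigma\}.
$$

**Lemma 1.** *Let $1\le p\le\infty$ and $\varepsilon>0$. There is a plant with nilpotent $A$ such that, for every schedule $\sigma$,*
$$
\gamma_p(\sigma)\ge\max_t g(\mathcal B_t(\sigma))-\varepsilon,
$$
$$
\max_t g^{\rm L}(\mathcal B_t(\sigma))-\varepsilon\ \le\ \gamma^{\rm L}_p(\sigma)\ \le\ \max_t\bar g(\mathcal B_t(\sigma))+\varepsilon .
$$

The plant is a shift register that starts a new copy of the game at every step. The appendix has the details.

For weights $y_1,\dots,y_n\ge0$, write $y(\mathcal B)=\sum_{\ell\in\mathcal B}y_\ell$, and define the *load* of a schedule by
$$
\Lambda(\sigma)=\max_t\,y(\mathcal B_t(\sigma)).
$$
The next proposition is our main construction.

**Proposition 1.** *Let $1<p\le\infty$, $p\ne2$. For any such windows and weights and any $\varepsilon>0$, there is a plant with*
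$$
|\gamma_p^{\rm L}(\sigma)-\Lambda(\sigma)^{1-1/p}|\le\varepsilon\quad\text{for every schedule }\sigma .
$$
*For $p=\infty$, the same plant satisfies this estimate with $\gamma_\infty$ in place of $\gamma^{\rm L}_\infty$.*

*Proof.* By Lemma 1, it suffices to choose $\Phi$ so that the values of the game are arbitrarily close to $Y^{1/q}$ for every $\mathcal B$, where $Y=y(\mathcal B)$.

For $p=\infty$, take $\nu=1$ and let $\Phi e$ list all $2^n$ sums $\sum_\ell\pm y_\ell e^\ell$. Then $\|\Phi e\|_\infty=\sum_\ell y_\ell|e^\ell|$, so $\bar g(\mathcal B)=Y$. For $\ell\in\mathcal B$ in increasing order, the disturbance can choose $v^\ell=\pm1$ with $v^\ell\varphi_\ell\ge0$. This gives $|e^\ell|\ge1$, so $g^{\rm L}(\mathcal B)\ge g(\mathcal B)\ge Y$.

Now let $p<\infty$. We will find disturbance blocks whose effects add up perfectly, although none can be predicted from the others by a linear map of moderate norm.

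*Step 1: the map $\Phi$.* Put $\theta=|1/p-1/2|>0$, $N=2^k$ and $\nu=N^n$. Index the coordinates of $\mathbb R^\nu$ by $r=(r_1,\dots,r_n)\in(\mathbb F_2^k)^n$. An *$\ell$-line* is a set of $N$ indices that differ only in $r_\ell$. Let $W_\ell$ apply the Walsh matrix $N^{-1/2}[(-1)^{a\cdot b}]_{a,b\in\mathbb F_2^k}$ on every $\ell$-line.

The matrices $W_\ell$ are symmetric and orthogonal, and they commute. Comparing the $p$-norm and the $2$-norm on each line shows that $\|W_\ell\|_{p\to p}\le N^\theta$. Set
$$
\Phi e=N^{-\theta}\Big(\sum_{\ell=1}^n y_\ell^{1/q}W_\ell e^\ell,\ e^1,\dots,e^n\Big). \tag{5}
$$
Hölder's inequality gives
$$
\bar g(\mathcal B)\le Y^{1/q}+N^{-\theta}. \tag{6}
$$

*Step 2: a random test vector.* There are an integer $K\ge1$ and a random $\xi\in\{0,\pm1\}^\nu$, always with exactly $K$ nonzero entries, such that
$$
\mathbb E\,\xi\xi^\top=\frac K\nu I,\qquad \|W_\ell\xi\|_p=N^{-\theta}K^{1/p}\quad\text{for every }\ell . \tag{7}
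$$

For $p<2$, let $\xi(r)=(-1)^{f(r)}$, where $f$ is uniform on the vector space of $\mathbb F_2$-valued functions that are affine in each $r_\ell$ separately. Here $K=\nu$. These functions separate points, so distinct entries of $\xi$ are uncorrelated. On each $\ell$-line, $\xi$ is a character up to sign. Thus $W_\ell\xi$ has $\nu/N$ nonzero entries, each of modulus $\sqrt N$, and (7) follows.

For $p>2$, choose $c\in\mathbb F_2^k$ uniformly. Give $\xi$ independent random signs on the set $\{r_1+\dots+r_n=c\}$ and zeros elsewhere. Here $K=\nu/N$, and each line contains exactly one nonzero entry. Thus all entries of $W_\ell\xi$ have modulus $N^{-1/2}$, and (7) follows again.

*Step 3: a trace bound.* For $i\ne\ell$ and any $\nu\times\nu$ matrix $Q$,
$$
|\operatorname{tr}(W_\ell QW_i)|\le\nu N^{-2\theta}\|Q\|_{p\to p}. \tag{8}
$$
Indeed, $U=W_iW_\ell$ is symmetric, and each of its columns has $N^2$ nonzero entries of modulus $1/N$. The $\max(p,q)$-norm of a column is therefore $N^{-2\theta}$. If $p>2$, each diagonal entry of $QU$ has modulus at most $N^{-2\theta}\|Q\|_{p\to p}$. If $p<2$, Hölder's inequality gives the same bound for the diagonal entries of $UQ$. Both matrices have the trace in (8).

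*Step 4: the lower bound.* Assume $Y>0$, since otherwise there is nothing to prove. Suppose that linear maps $\varphi_\ell(v)=\sum_{i\in\mathcal B\setminus\{\ell\}}Q_{\ell i}v^i$ achieve $\gamma$. Taking $v$ supported on block $i$ and reading the block $e^\ell$ of (5) gives $\|Q_{\ell i}\|_{p\to p}\le\gamma N^\theta$.

Now take $v^\ell=y_\ell^{1/p}N^\theta W_\ell\xi$ for $\ell\in\mathcal B$. By (7), $\|v\|_p=(YK)^{1/p}$. The first block $\zeta$ of $\Phi e$ satisfies
$$
\xi^\top\zeta=YK+\sum_{\ell=1}^n\ \sum_{i\in\mathcal B\setminus\{\ell\}}y_\ell^{1/q}y_i^{1/p}\,\xi^\top W_\ell Q_{\ell i}W_i\xi .
$$
By (7) and (8), the expectation of each quadratic form has modulus at most $K\gamma N^{-\theta}$. On the other hand, $\xi^\top\zeta\le K^{1/q}\gamma\|v\|_p=\gamma KY^{1/p}$. Taking expectations yields
$$
g^{\rm L}(\mathcal B)\ \ge\ \frac{Y}{Y^{1/p}+n^2N^{-\theta}\max_\ell y_\ell}. \tag{9}
$$
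The bounds (6) and (9) both tend to $Y^{1/q}$ as $N\to\infty$. ∎

These plants are the worst possible, because a policy can be transferred from one schedule to another at a matching cost.

**Theorem 1.** *Let $\sigma',\sigma$ be schedules, $\kappa=\kappa(\sigma',\sigma)$ and $1\le p\le\infty$.*

*(i) If $\kappa<\infty$, both $\rho_p(\sigma',\sigma)$ and $\rho_p^{\rm L}(\sigma',\sigma)$ are at most $\kappa^{1-1/p}$.*

*(ii) If $\kappa<\infty$ and $p\ne2$, then $\rho_p^{\rm L}(\sigma',\sigma)=\kappa^{1-1/p}$.*

*(iii) If $\kappa=\infty$, both ratios are infinite.*

*Proof.* (i) Let $\alpha$ be optimal in (3), and let $\mu$ be a policy for $\sigma$ with gain $\gamma$. For $t\in I_\ell$, put $w^j_t=w_t/c_\ell$ if $\ell\in\mathcal C_j$, and $w^j_t=0$ otherwise. Then $w=\sum_j\alpha_jw^j$. Let $(x^j,u^j,z^j)$ be the response to $w^j$ under $\mu^j$. Applying $u=\sum_j\alpha_ju^j$ to the plant gives $z=\sum_j\alpha_jz^j$.

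We check that this is a policy for $\sigma'$. Suppose $\mu^j$ samples at a time $r\in I_i$. If $i\in\mathcal C_j$, then $r=s_{i-1}$. If $i\notin\mathcal C_j$, then $w^j$ vanishes on $I_i$. In both cases $x^j_r$ is a linear function of $d_{<i}$ and earlier values of $u^j$. By induction on time, $u_t^j$ is a function of $d_{<\ell}$ for $t\in I_\ell$. This function is linear if $\mu$ is.

For $p<\infty$, the constraints $c_\ell\ge1$ give
$$
\sum_j\alpha_j\|w^j\|_p^p=\sum_\ell c_\ell^{1-p}\sum_{t\in I_\ell}\|w_t\|_p^p\le\|w\|_p^p .
$$
By Hölder's inequality,
$$
\|z\|_p\le\gamma\sum_j\alpha_j\|w^j\|_p\le\gamma\kappa^{1/q}\|w\|_p .
$$
For $p=\infty$, the same bound follows from $\|w^j\|_\infty\le\|w\|_\infty$.

(ii) The case $p=1$ follows from (i) and $\rho_1^{\rm L}\ge1$. For $p>1$, apply Proposition 1 with the windows $(s_{\ell-1},s_\ell)$, $\ell\le n$, and weights optimal in (4). Then $\Lambda(\sigma')=\kappa$ and $\Lambda(\sigma)\le1$. Let $\varepsilon\to0$.

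(iii) Apply Lemma 1 with $\Phi e=e$ and one window, a longest interval of $\sigma'$. No translate of this window is blind for $\sigma$. Hence $\gamma_p(\sigma')\ge1-\varepsilon$ and $\gamma_p^{\rm L}(\sigma)\le\varepsilon$. ∎

We now specialize to evenly spaced sampling.

**Corollary 1.** *Let $2\le k\le h$ be integers. Over all schedules $\sigma$ with average interval $h$,*
$$
\max_\sigma\kappa(\sigma^{[k]},\sigma)=\frac h{h-k+1}.
$$
*Hence, for $1\le p\le\infty$ with $p\neq2$,*
$$
\max_\sigma\rho_p^{\rm L}(\sigma^{[k]},\sigma)=\Big(\frac h{h-k+1}\Big)^{1-1/p}.
$$
*For $k=h$, both maxima are attained by a schedule whose intervals all have length $h-1$ or $h+1$.*

*Proof.* An interval of length $\tau$ contains at least $\tau-k+1$ blind windows $(a,a+k)$. A common period $L$ contains $L/h$ intervals of $\sigma$. So each interval of $\sigma^{[k]}$ is covered by at least $L(h-k+1)/h$ shifts. Equal weights in (3) give the upper bound.

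For equality, let one period of $\sigma$ consist of $k-1$ intervals of length $k-1$ and one of length $kh-(k-1)^2$. The period is $kh$, and the blind windows $(a,a+k)$ in it start at $k(h-k+1)$ consecutive times. Each shift therefore covers exactly $h-k+1$ of the $h$ intervals of $\sigma^{[k]}$ in a period. Take $y_\ell=1/(h-k+1)$ in (4).

For the last claim, use $h$ intervals of length $h+1$ followed by $h$ of length $h-1$. The blind windows $(a,a+h)$ start at $i(h+1)$ and $i(h+1)+1$, for $0\le i<h$. These times meet each residue class modulo $h$ twice. Each shift thus covers two of the $2h$ intervals of $\sigma^{[h]}$ in a period, and $y_\ell=1/2$ gives $\kappa\ge h$. ∎

The same plants show that any pattern can be the optimal one.

**Corollary 2.** *Let $1<p\le\infty$, $p\ne2$, and let $\sigma$ be any schedule. There is a plant for which $\gamma_p^{\rm L}(\sigma')>\gamma_p^{\rm L}(\sigma)$ whenever $\sigma'$ has rate at most that of $\sigma$ and is not a shift of $\sigma$.*

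*Proof.* Let $\sigma$ have $m$ samples in a period of length $P$. Call $Z\subseteq\{1,\dots,P\}$ *forbidden* if every translate of $Z$ contains a sample of $\sigma$. For each forbidden $Z$, apply Proposition 1 with windows $(i-1,i+1)$, $i\in Z$, and weights $1/(|Z|-\frac12)$. The load of $\sigma$ is at most $1$. A schedule with no sample in some translate of $Z$ has load at least $1+1/(2P)$.

Take the direct sum of these finitely many plants. Its optimal gain is the largest optimal gain of a summand. Indeed, the summands can be controlled separately. Conversely, a policy for the sum gives one for any summand, by simulating the others without disturbance.

For small $\varepsilon$, a schedule $\sigma'$ that is no worse than $\sigma$ must therefore have a sample in every translate of every forbidden set. So none of the sets $Z_t=\{1\le i\le P:\sigma'_{t+i}=0\}$ is forbidden, and $|Z_t|\le P-m$ for all $t$. The bound on the rate of $\sigma'$ forces equality for all $t$. Hence $\sigma'$ has period $P$, and a translate of $Z_0$ is the entire zero set of $\sigma$ modulo $P$. Thus $\sigma'$ is a shift of $\sigma$. ∎

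**Remark 1.** For $p=2$, lifting over the sampling intervals gives a linear-quadratic game, in which linear strategies suffice [12]. By [1, Thm. 3], $\rho^{\rm L}_2=1$ whenever $\kappa<\infty$. So $\rho_p^{\rm L}$ is discontinuous at $p=2$ when $1<\kappa<\infty$. This is a statement about plants of unrestricted order: (9) needs $N^{|1/p-1/2|}$ to be large, so our examples grow rapidly as $p\to2$.

## IV. Main results for arbitrary policies

For finite $p$, the proof of Proposition 1 uses linearity in an essential way. A simpler game works against all policies, with a smaller exponent.

**Proposition 2.** *Let $2<p<\infty$. For any windows and weights as in Section III and any $\varepsilon>0$, there is a plant with $|\gamma_p(\sigma)-\Lambda(\sigma)^{1/2-1/p}|\le\varepsilon$ for every schedule $\sigma$.*

*Proof.* For $f\in\mathbb R^n$, $\|f\|_2^p$ is a constant multiple of the average of $|f^\top\omega|^p$ over unit vectors $\omega$. Discretizing this average gives, for any $\delta>0$, a matrix $J$ with
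$$
(1-\delta)\|f\|_2\le\|Jf\|_p\le\|f\|_2 .
$$
Let $\eta=1/2-1/p$, $\nu=1$ and $\Phi e=J(y_\ell^\eta e^\ell)_{\ell\le n}$. Hölder's inequality gives $\bar g(\mathcal B)\le y(\mathcal B)^\eta$.

For $\ell\in\mathcal B$ in increasing order, choose $v^\ell=\pm y_\ell^{1/p}$ with $v^\ell\varphi_\ell\ge0$. Then $\|v\|_p=y(\mathcal B)^{1/p}$ and $\|\Phi e\|_p\ge(1-\delta)y(\mathcal B)^{1/2}$. Hence $g(\mathcal B)\ge(1-\delta)y(\mathcal B)^\eta$, and Lemma 1 applies. ∎

To prove that this exponent is the right one, we pass to random disturbances. Fix a plant and a horizon $0\le t<s_M$, and write $z=Gw+Hu$ on this horizon.

For a random $w$ with finitely many values, let $\mathcal F_\ell$ be generated by the $w_t$ with $t<s_\ell$. A random input is *adapted* if $u_t$ is $\mathcal F_{\ell-1}$-measurable for $t\in I_\ell$. For a random signal $f$, write $\|f\|_{L^p}=(\mathbb E\|f\|_p^p)^{1/p}$.

**Lemma 2.** *Let $1<p<\infty$. Suppose that for every $M$ and every such $w$, some adapted $u$ satisfies $\|Gw+Hu\|_{L^p}\le\Gamma\|w\|_{L^p}$. Then $\gamma_p(\sigma')\le\Gamma$.*

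This is proved in the appendix.

Put $\Delta_0f=\mathbb Ef$ and $\Delta_kf=\mathbb E[f|\mathcal F_k]-\mathbb E[f|\mathcal F_{k-1}]$ for $1\le k\le M$. Define $Sf=(\sum_{k=0}^M|\Delta_kf|^2)^{1/2}$ entry by entry. We use Burkholder's square-function inequality [10], applied to each entry. For $\mathcal F_M$-measurable $f$, $1<r<\infty$ and $r^*=\max\{r,r/(r-1)\}$, it states that
$$
(r^*-1)^{-1}\|Sf\|_{L^r}\le\|f\|_{L^r}\le(r^*-1)\|Sf\|_{L^r}. \tag{10}
$$

**Theorem 2.** *Let $\kappa=\kappa(\sigma',\sigma)<\infty$ and write $\rho_p=\rho_p(\sigma',\sigma)$.*

*(i) $\rho_1=1$ and $\rho_\infty=\kappa$.*

*(ii) For $2\le p<\infty$,*
$$
\kappa^{1/2-1/p}\le\rho_p\le(p-1)^4\kappa^{1/2-1/p}.
$$

*(iii) For $1<p<2$, $1\le\rho_p\le5$.*

*Proof.* For $p\le2$, the lower bounds are the inequality $\rho_p\ge1$. For $p>2$, they follow from Propositions 1 and 2, with the windows and weights used for Theorem 1(ii). The upper bounds in (i) are given by Theorem 1(i).

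For the remaining bounds, let $1<p<\infty$, let $\mu$ be a policy for $\sigma$ with gain $\gamma$, and let $w$ be as in Lemma 2. By finite-dimensional duality,
$$
\min_{u\text{ adapted}}\|Gw+Hu\|_{L^p}=\mathbb E\langle\lambda,Gw\rangle \tag{11}
$$
for some $\mathcal F_M$-measurable $\lambda$ such that $\|\lambda\|_{L^q}\le1$ and $\mathbb E\langle\lambda,Hu\rangle=0$ for all adapted $u$. The last condition says that $\mathbb E[(H^\top\lambda)_t|\mathcal F_{\ell-1}]=0$ for $t\in I_\ell$. Therefore
$$
(H^\top\Delta_k\lambda)_t=0\qquad\text{for }t\ge s_k,\quad 0\le k\le M. \tag{12}
$$
By Lemma 2, it remains to bound (11).

*The case $p\ge2$.* Let $\alpha$ be optimal in (3). Add the index $0$ to every $\mathcal C_j$, so that $c_0=\kappa\ge1$. For $f=w$ and $f=\lambda$, define
$$
f^j=\sum_{k\in\mathcal C_j,\ k\le M}c_k^{-1/2}\Delta_kf .
$$
Entry by entry,
$$
Sf^j\le Sf,\qquad\sum_j\alpha_j(Sf^j)^2=(Sf)^2. \tag{13}
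$$
Martingale differences with different indices are orthogonal, so
$$
\mathbb E\langle\lambda,Gw\rangle=\sum_k\mathbb E\langle\Delta_k\lambda,G\Delta_kw\rangle=\sum_j\alpha_j\,\mathbb E\langle\lambda^j,Gw^j\rangle. \tag{14}
$$

Let $u^j$ be the input that $\mu^j$ produces under the disturbance $w^j$. We claim that $\mathbb E\langle H^\top\Delta_k\lambda,u^j\rangle=0$ for each $k\in\mathcal C_j$ with $k\le M$.

The terms with $t\ge s_k$ vanish by (12), which settles $k=0$. For $k\ge1$ and $t<s_k$, the input $u^j_t$ depends only on $w^j$ before time $s_{k-1}$, because shift $j$ covers $I_k$. That part of $w^j$ is $\mathcal F_{k-1}$-measurable, since $\Delta_iw_r=0$ for $i\ge k$ and $r<s_{k-1}$. These terms therefore have mean zero, which proves the claim.

It follows that
$$
\mathbb E\langle\lambda^j,Gw^j\rangle=\mathbb E\langle\lambda^j,Gw^j+Hu^j\rangle\le\gamma\|\lambda^j\|_{L^q}\|w^j\|_{L^p}. \tag{15}
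$$
Since $p\ge2\ge q$, (13) and Hölder's inequality give, entry by entry,
$$
\sum_j\alpha_j(Sw^j)^p\le(Sw)^p,\qquad\sum_j\alpha_j(S\lambda^j)^q\le\kappa^{1-q/2}(S\lambda)^q .
$$
Using both sides of (10), we obtain
$$
\Big(\sum_j\alpha_j\|w^j\|_{L^p}^p\Big)^{1/p}\le(p-1)^2\|w\|_{L^p},\qquad
\Big(\sum_j\alpha_j\|\lambda^j\|_{L^q}^q\Big)^{1/q}\le(p-1)^2\kappa^{1/q-1/2}.
$$
Insert (15) into (14) and apply Hölder's inequality in $j$. Since $1/q-1/2=1/2-1/p$, the value (11) is at most $(p-1)^4\kappa^{1/2-1/p}\gamma\|w\|_{L^p}$.

*The case $p<2$.* Write $w=\bar w+\sum_{\ell=1}^Mm^\ell$. Here $\bar w_t=\mathbb E[w_t|\mathcal F_{\ell-1}]$ for $t\in I_\ell$, and $m^\ell$ equals $w-\bar w$ on $I_\ell$ and zero elsewhere. The input that $\mu$ produces under $\bar w$ is adapted, so
$$
\mathbb E\langle\lambda,G\bar w\rangle\le\gamma\|\bar w\|_{L^p}\le\gamma\|w\|_{L^p}.
$$

For each $\ell$, choose a shift $j$ that covers $I_\ell$. The input that $\mu^j$ produces under $m^\ell$ vanishes before time $s_\ell$. By (12) and $\Delta_\ell m^\ell=m^\ell$,
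$$
\mathbb E\langle\lambda,Gm^\ell\rangle=\mathbb E\langle\Delta_\ell\lambda,Gm^\ell\rangle\le\gamma\|\Delta_\ell\lambda\|_{L^q}\|m^\ell\|_{L^p}.
$$
We have $(\sum_\ell\|m^\ell\|_{L^p}^p)^{1/p}=\|w-\bar w\|_{L^p}\le2\|w\|_{L^p}$. Also,
$$
\Big(\sum_\ell\|\Delta_\ell\lambda\|_{L^q}^q\Big)^{1/q}\le2\|\lambda\|_{L^q}.
$$
This holds for $q=2$ by orthogonality and for $q=\infty$ by the triangle inequality, and hence in between by Riesz–Thorin interpolation. By Hölder's inequality, (11) is at most $5\gamma\|w\|_{L^p}$. ∎

**Corollary 3.** *Let $h\ge2$ be an integer. The supremum of $\gamma_p(\sigma^{[h]})/\gamma_p(\sigma)$, over all plants and all schedules $\sigma$ with average interval $h$,*

- *equals $1$ for $p\in\{1,2\}$ and is at most $5$ for $1<p<2$;*
- *lies between $h^{1/2-1/p}$ and $(p-1)^4h^{1/2-1/p}$ for $2<p<\infty$;*
- *equals $h$ for $p=\infty$.*

*Moreover, Corollary 2 holds with $\gamma_p$ in place of $\gamma_p^{\rm L}$ when $2<p\le\infty$.*

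*Proof.* Combine Theorem 2 with the value $\max_\sigma\kappa(\sigma^{[h]},\sigma)=h$ from Corollary 1. For the last claim, repeat the proof of Corollary 2, using Proposition 2 if $p<\infty$ and the last part of Proposition 1 if $p=\infty$. ∎

**Remark 2.** At $p=2$, Theorem 2(ii) gives $\gamma_2(\sigma')\le\gamma_2(\sigma)$ whenever the longest interval of $\sigma'$ is no longer than that of $\sigma$. This is the rule of [1], obtained here without Riccati equations. Unlike $\rho_p^{\rm L}$, the ratio $\rho_p$ tends to $1$ as $p\downarrow2$ for every such pair.

## V. Numerical example

For $p=\infty$ and $h=2$, the full factor already appears with four states and a scalar disturbance $v$:
$$
\chi^1_{t+1}=v_t,\quad\chi^2_{t+1}=\chi^1_t+u_t,\quad\chi^3_{t+1}=\chi^2_t,\quad\chi^4_{t+1}=\chi^3_t,
$$
$$
z_t=(\chi^2_t+\chi^4_t,\ \chi^2_t-\chi^4_t,\ u_t).
$$
To keep the numbers exact, we omit the small perturbation used in the proof of Lemma 1 to meet the assumptions on (1). We consider schedules with rate $r<1$.

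With $e_t=v_{t-1}+u_t$,
$$
\|z_{t+1}\|_\infty=\max\{|e_t|+|e_{t-2}|,\ |u_{t+1}|\}.
$$
The policy $u_t=-\sigma_t\chi^1_t$ makes $e_t=0$ at sampling times and $e_t=v_{t-1}$ at other times. At those other times, a disturbance of unit peak can force $|e_t|\ge1$ against any policy. Hence $\gamma_\infty=2$ if two unsampled times are exactly two steps apart, and $\gamma_\infty=1$ otherwise.

For comparison, $\|z\|_2^2=\sum_t(4e_t^2+u_t^2)$. The optimal cost of $v_{t-1}$ is $\frac45v_{t-1}^2$ if $\sigma_t=1$, and $4v_{t-1}^2$ otherwise. Thus $\gamma_2=2$, and the $h_2$ cost under white noise of unit variance is $4-\frac{16}5r$.

| Intervals in a period | Rate | $h_2$ cost | $\ell_2$ gain | Peak-to-peak gain |
|---|---|---|---|---|
| $(2)$ | $1/2$ | $12/5$ | $2$ | $2$ |
| $(1,3)$ | $1/2$ | $12/5$ | $2$ | $1$ |
| $(1,2,1,2)$ | $2/3$ | $28/15$ | $2$ | $1$ |
| $(1,1,2,2)$ | $2/3$ | $28/15$ | $2$ | $2$ |

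The schedule $(1,3)$ halves the peak-to-peak gain of even spacing, which is the most that Corollary 3 allows. The last two rows show that the order of the intervals matters, although it affects neither criterion of [1].

## VI. Conclusions

Among the $\ell_p$ gains with linear controllers, evenly spaced sampling is optimal for all plants only when $p=1$ or $p=2$. For every other $p$, its worst-case loss at integer average interval $h$ is exactly $h^{1-1/p}$. Allowing nonlinear controllers reduces this loss to a constant for $p<2$ and to order $h^{1/2-1/p}$ for $2<p<\infty$, but leaves it at $h$ for the peak-to-peak gain. We have not determined the exact nonlinear constants for $1<p<\infty$, $p\ne2$, or the worst case among plants of a fixed order.

## Appendix

### Proof of Lemma 1

Let $T=\max_\ell b_\ell$. Take signals $v_t,u_t\in(\mathbb R^\nu)^n$ that vanish for $t<0$, and store them in the shift register
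$$
\chi_t=(v_{t-1},\dots,v_{t-T},u_{t-1},\dots,u_{t-T}),\qquad\chi_{t+1}=A_0\chi_t+Ev_t+Fu_t .
$$
The matrix $A_0$ is nilpotent. There is a matrix $C_0$ such that
$$
C_0\chi_{t+T}=\Phi e_t,\qquad e_t^\ell=v^\ell_{t+a_\ell}+u^\ell_{t+b_\ell-1}.
$$
Choose $E'$ so that $[E\ \ E']=I$. For $0<\delta\le1$, consider
$$
\chi_{t+1}=A_0\chi_t+Ev_t+\delta E'v'_t+Fu_t+\delta u'_t,\qquad z_t=(C_0\chi_t,\ \delta\chi_t,\ \delta u_t,\ u'_t).
$$
With state $x=[E\ \ \delta E']^{-1}\chi$, disturbance $(v,v')$ and input $(u,u')$, this has the form (1). Its matrix $B$ has full row rank, $C$ and $D$ have full column rank, and $C^\top D=0$. So it is a plant, and sampling $x$ is equivalent to sampling $\chi$.

*Upper bound.* Set $u'=0$. If $\ell\notin\mathcal B_t(\sigma)$ and $t+a_\ell\ge0$, there is a sample strictly between $t+a_\ell$ and $t+b_\ell$. At the first such sample, read the register entry that stores $v^\ell_{t+a_\ell}$, and let $u^\ell_{t+b_\ell-1}$ be its negative. Set all other inputs to zero.

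This linear policy reads only the half of the register that $u$ does not affect. The closed-loop map is therefore a polynomial in $\delta$ of degree at most two. Its coefficients are banded matrices whose bandwidths and entries are bounded independently of $\sigma$.

At $\delta=0$, we have $e^\ell_t=v^\ell_{t+a_\ell}$ for $\ell\in\mathcal B_t(\sigma)$ and $e^\ell_t=0$ otherwise. Each disturbance block enters at most one $e_t$. The gain is thus at most $\max_t\bar g(\mathcal B_t(\sigma))+O(\delta)$, uniformly in $\sigma$.

*Lower bounds.* Take a policy with gain $\gamma$ and fix $t$. By periodicity we may assume $t\ge0$. Given $v=(v^1,\dots,v^n)$ supported on $\mathcal B_t(\sigma)$, apply $v^\ell_{t+a_\ell}=v^\ell$ and no other disturbance. Define $\varphi_\ell(v)=u^\ell_{t+b_\ell-1}$.

If $\ell\in\mathcal B_t(\sigma)$, this input depends only on disturbances before time $t+a_\ell$, that is, on $v^1,\dots,v^{\ell-1}$. So the $\varphi_\ell$ are allowed in the game, and they are linear if the policy is.

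The vectors $C_0\chi_{t+T}$ and $\Phi e$ differ only through $u'$. Since $A_0$ is nilpotent, their difference has norm at most $c\delta\|u'\|_p$, where $c$ depends only on $A_0$, $C_0$ and $p$. Both $C_0\chi_{t+T}$ and $u'$ are parts of $z$, so
$$
\|\Phi e\|_p\le(1+c\delta)\gamma\|v\|_p .
$$
Hence $\gamma\ge g(\mathcal B_t(\sigma))/(1+c\delta)$, and likewise with $g^{\rm L}$ for a linear policy. All values of the game are at most $\|\Phi\|_{p\to p}$, so a small enough $\delta$ proves the lemma. ∎

### Proof of Lemma 2

Write $w_{[\ell]}$ for the restriction of $w$ to $I_\ell$. Under a rule, as defined in Section II, the output on $I_\ell$ is a function of $(d_{<\ell},w_{[\ell]})$.

*Step 1: one distribution.* We show that for any finitely supported law of $w$ on $0\le t<s_M$, some rule achieves $\mathbb E\|z\|_p^p\le\Gamma^p\,\mathbb E\|w\|_p^p$.

Define a new law by drawing $w_{[1]},w_{[2]},\dots$ in turn, with $w_{[\ell]}$ drawn from its original conditional law given $d_{<\ell}$. By induction, each pair $(d_{<\ell},w_{[\ell]})$ keeps its distribution. So both expectations are unchanged for every rule, and we may work with the new law. Under it, $(w_{[\ell]},\dots,w_{[M]})$ is conditionally independent of $\mathcal F_{\ell-1}$ given $d_{<\ell}$.

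Let $u$ be the adapted input supplied by the hypothesis for the new law. Define a rule by $\bar u_t=\mathbb E[u_t\mid d_{<\ell}]$ for $t\in I_\ell$. Conditional independence gives $\mathbb E[u_t\mid d_{<k},w_{[k]}]=\bar u_t$ for all $k\ge\ell$. Since $H$ is causal,
$$
(Gw+H\bar u)_t=\mathbb E\big[(Gw+Hu)_t\mid d_{<k},w_{[k]}\big],\qquad t\in I_k .
$$
By Jensen's inequality, $\bar u$ does at least as well as $u$.

*Step 2: finitely many disturbances.* Let $\Omega$ be a finite set of disturbances on $0\le t<s_M$. For $w\in\Omega$, let $f_w=\|z\|_p^p-\Gamma^p\|w\|_p^p$, computed on this horizon. Each $f_w$ is a convex function of the finitely many values of the rule that $\Omega$ uses. By (2), $\max_wf_w$ is coercive, so it attains a minimum $c$.

The strict inequalities $f_w<c$, $w\in\Omega$, have no common solution. By the theorem of the alternative for finitely many convex functions [13], some convex combination of the $f_w$ is then at least $c$ everywhere. Step 1 forces $c\le0$. So one rule satisfies $\|z\|_p\le\Gamma\|w\|_p$ on this horizon for all $w\in\Omega$.

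*Step 3: all disturbances.* For a history $d=(d_1,\dots,d_{\ell-1})$, let $w[d]$ equal $d_i$ at the last instant of $I_i$, for $i<\ell$, and zero elsewhere. This disturbance produces the history $d$. By (2), a rule that satisfies the gain inequality for $w[d]$ on $0\le t<s_\ell$ obeys
$$
\|u_t(d)\|_p\le\Gamma\,\|(D^\top D)^{-1}D^\top\|_{p\to p}\,\|w[d]\|_p,\qquad t\in I_\ell. \tag{16}
$$
The rules that obey (16) for every history form a product of closed balls, which is compact by Tychonoff's theorem. Each disturbance and finite horizon $s_M$ define a closed subset, on which the corresponding gain inequality holds.

Any finitely many of these subsets intersect. To see this, pad their disturbances with zeros to a common horizon, and add $w[d]$ for each history $d$ that they use. Apply Step 2 to the enlarged set. Keep the resulting rule on those histories, and set it to zero on all others.

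By compactness, one rule satisfies all the finite-horizon inequalities. Letting $M\to\infty$ shows that it has gain $\Gamma$. ∎

## References

[1] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031, 2023.

[2] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," *IEEE Trans. Automat. Control*, vol. 62, 2017; arXiv:1510.00184.

[3] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[4] A. Y. Etcibasi, C. E. Koksal and E. Ekici, "When freshness is not enough: Distribution-aware age of information for networked LQR control," arXiv:2606.04361, 2026.

[5] J. Aubrecht and P. G. Voulgaris, "$\ell^1$-optimal control for multirate systems under full state feedback," *Kybernetika*, vol. 35, pp. 555–586, 1999.

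[6] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[7] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[8] C. Zhang, J. Zhang and R. Schmid, "On $\ell_p$ disturbance rejection using periodic feedback control," *Systems & Control Letters*, 1999.

[9] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," *Proc. Conference on Learning Theory*, 2017.

[10] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vol. 157–158, pp. 75–94, 1988.

[11] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Automat. Control*, vol. 40, 1995.

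[12] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach*. Birkhäuser, 1991.

[13] K. Fan, I. Glicksberg and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, vol. 8, pp. 617–622, 1957.
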